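\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conv}[theorem]{Convention}
\newtheorem{expl}[theorem]{Example}
\newtheorem{disc}[theorem]{Discussion}

\newcommand{\mch}{\mathcal{H}}
\newcommand{\mcp}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\Ex}{\mathop{\mathbb{E}}}
\newcommand{\sd}{\mathbin{\triangle}}
\numberwithin{equation}{section}

\begin{document}

\title[Canonical stable regularity]{Canonical stable regularity for finite graphs and groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the partition in the Stable Regularity Lemma can be chosen canonically, so that it respects all symmetries of the graph, without increasing the exponent in the number of parts. Every finite $k$-stable bipartite graph has an isomorphism-invariant partition of a given side into $\eps$-good sets, of which $O_k(\eps^{-(k-1)}\log^{2k-2}(1/\eps))$ cover all but an $\eps$-fraction of that side. If the automorphism group is transitive on that side, there are only $O_k(\eps^{-(k-1)})$ parts in all. Consequently, for every $k$-stable subset $A$ of a finite group there is a subgroup $H$, not necessarily normal, of index $O_k(\eps^{-(k-1)})$, such that $A$ has density within $\eps$ of $0$ or $1$ in every left coset. The exponent $k-1$ is optimal in all three statements. If $A$ is required to be within $\eps|H|$ of a union of left cosets, the optimal exponent becomes $2^{\Theta(k)}$. The proofs rest on a characterization of Littlestone classes: they are the classes whose $L^1$ metrics are all within a fixed factor of an ultrametric.
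\end{abstract}

\maketitle

Malliaris and Moran \cite{MM} point out that stable regularity has been approached through two notions of majority. Arguments by counting give good bounds. Arguments by dimension give definable pieces, and in the infinite setting they produce objects, the types of positive measure, which involve no arbitrary choice. This paper asks whether a finite graph has a decomposition with both virtues. Can it be as small as a counting argument could make it, and also be determined by the graph itself?

The question has a concrete test case. A partition of a group which is invariant under left translation is the coset decomposition of a subgroup. So a canonical regularity lemma for graphs contains an arithmetic regularity lemma for all finite groups, with the same bounds. We prove such a lemma. The main results are as follows; definitions are in \S\ref{s:prior}.

\begin{enumerate}
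\item The main theorem, Theorem \ref{t:main}. Informally, a finite $k$-stable graph has a canonical partition into $\eps$-good sets, and about $\eps^{-(k-1)}$ of the parts cover almost all of it.

The exponent is optimal even for partitions which are not canonical. In general the bound has logarithmic factors and allows an exceptional set of small parts. Example \ref{e:log} shows that neither can be removed altogether. Both disappear when the graph is transitive.

\item Theorem \ref{t:groups}. Informally, a $k$-stable subset of a finite group is nearly full or nearly empty on every left coset of a subgroup of index $O_k(\eps^{-(k-1)})$.

Polynomial bounds are due to Conant \cite{Conant}. Here we find the exact exponent. Conant's theorem has a stronger conclusion, in which the errors on all the cosets are added together. For that conclusion we show that the best exponent is exponential in $k$, even in vector spaces over $\mathbb{F}_2$.

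\item Theorem \ref{t:ultra}. Informally, a class is Littlestone exactly when one cannot travel far in it by small steps, whatever distribution is used to measure distance.

This has the shortest proof of the three, and it is what makes canonical choices possible.
\end{enumerate}

\section{Introduction}

We describe the earlier work from which the question and the methods come.

\subsection{Context from combinatorics}
The Stable Regularity Lemma of Malliaris and Shelah \cite{MS} partitions a graph without long half-graphs into polynomially many sets, every pair of which has density near $0$ or $1$. Coregliano and Jeronimo \cite{CJ} give essentially tight bounds on the number of parts in terms of the Littlestone dimension, and this dimension is $O(k^6)$ for $k$-stable graphs \cite{poly}. Conant and Terry \cite{CT} treat real-valued functions. The usual construction splits a set by a vertex which witnesses that it is not good, and the outcome depends on the vertices chosen.

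Outside stability this dependence cannot be avoided. Consider the graph on $\mathbb{Z}_p$, $p$ prime, in which two points are adjacent when their circular distance is less than $p/4$. It has bounded VC dimension, it is far from quasirandom, and its only invariant partitions are the two trivial ones. Szegedy \cite{Szegedy} obtains a symmetry-preserving regularity lemma for general graphs by using spectral approximations.

Stable arithmetic regularity has so far been proved by separate arguments. Terry and Wolf \cite{TW1,TW2} introduced it for abelian groups, with a subgroup of index $\exp(\eps^{-O_k(1)})$. Conant, Pillay and Terry \cite{CPT} treated all finite groups, with a normal subgroup and no explicit bound. Conant \cite{Conant} obtained a subgroup of index $\eps^{-O_k(1)}$. His paper is the closest to ours. It works with sets of almost-periods, as Alon, Fox and Zhao \cite{AFZ} did for bounded VC dimension, and uses stability to find a scale at which these form a subgroup. Lemma \ref{l:chain} below shows that \emph{every} scale can be used, at the cost of a constant factor, and that no group is needed.

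\subsection{Context from online learning}
A mistake tree has points at its internal nodes. A main idea of \cite{MM} is to put distributions there instead, and to control such trees by online learning. This suits our purpose: there is no canonical point which splits a given set, but there is a canonical distribution on such points.

Our trees differ from those of \cite{MM} in that the distributions need not be good and the nodes may have many children. We need to count their leaves. Lemma \ref{l:pack} does so by observing that a hypothesis far from the current prediction is contradicted by a random point with noticeable probability. This is the idea behind the fractional covers of Alon, Ben-Eliezer, Dagan, Moran, Naor and Yogev \cite{ALLN}, which build on \cite{Littlestone,BPS}. See \cite{ST} for integral covers.

\subsection{Context from model theory}
For a stable formula, a Keisler measure is a weighted sum of countably many types. This underlies the proof of stable regularity by Malliaris and Pillay \cite{MP}. An automorphism which preserves the measure permutes these types, and Theorem \ref{t:main} may be read as a finite counterpart of that fact.

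Shelah's local ranks \cite[Chapter II]{Shelah} supply our exponents. The rank with binary splitting is the Littlestone dimension. To reach the exponent $k-1$ we use the rank with $N$-fold splitting for large $N$. The ranks appear only in the analysis. The partition itself is defined by counting and can be computed in polynomial time.

\section{Prior results and a characterization}\label{s:prior}

\begin{conv}
A \emph{pair} $(X,\mch)$ is a bipartite graph with nonempty sides $X$ (points) and $\mch$ (hypotheses). We write $h(x)=1$ if $h$ and $x$ are adjacent, and $h(x)=0$ otherwise. Different hypotheses may give the same function. Isomorphisms preserve the two sides. A graph on a set $V$ is regarded as the pair with $X=\mch=V$.
\end{conv}

\begin{definition}
A \emph{half-graph of length $k$} consists of $x_1,\dots,x_k\in X$ and $h_1,\dots,h_k\in\mch$ with $h_j(x_i)=1$ if and only if $i\le j$. A pair is \emph{$k$-stable} if it contains none.\footnote{This is the convention of the literature on groups. The convention $i<j$ of \cite{MM} changes $k$ by at most one.}

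The \emph{Littlestone dimension} $d$ is the largest height of a complete binary tree, with internal nodes labeled by points, such that for each branch some hypothesis takes the values which the branch prescribes. The \emph{dual} dimension $d^*$ is defined by exchanging $X$ and $\mch$. A pair is \emph{Littlestone} if $d$ is finite.
\end{definition}

\begin{fact}[Shelah \cite{Shelah}, Hodges \cite{Hodges}]\label{f:hodges}
A pair is Littlestone if and only if it is $k$-stable for some $k$. For $k$-stable pairs, both $d$ and $d^*$ are bounded by a function of $k$.
\end{fact}

\begin{definition}[\cite{MS}]
Let $0<\eps<\frac12$. For a finite nonempty $B\subseteq\mch$ put
\[ \beta(B)=\max_{x\in X}\ \min_{b\in\{0,1\}}\frac{|\{h\in B:h(x)=b\}|}{|B|}. \]
The set $B$ is \emph{$\eps$-good} if $\beta(B)<\eps$. Good subsets of $X$ are defined symmetrically. The set $B$ is \emph{$\eps$-excellent} if, for every $\eps$-good $Y\subseteq X$, more than $(1-\eps)|B|$ of its elements have the same majority value on $Y$.

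A \emph{majority function} of $B$ is a map $g:X\to\{0,1\}$ which at each point agrees with at least half of $B$.
\end{definition}

For a finitely supported distribution $\nu$ on $X$, and functions $f,g:X\to\{0,1\}$, write
\[ \delta_\nu(f,g)=\nu\{x:f(x)\ne g(x)\}. \]
Metrics and ultrametrics are allowed to vanish on distinct elements.

The next claim explains why it is enough to construct good sets. It is elementary, and its second part is essentially in \cite{TW3}.

\begin{claim}\label{c:good}
Let $0<\eps<\frac12$.
\begin{enumerate}
\item Every $\eps(\frac12-\eps)$-good set is $\eps$-excellent.
\item In a graph, the edge density between any two $\eps$-good sets is less than $3\eps$ or greater than $1-3\eps$.
\end{enumerate}
\end{claim}

\begin{proof}
(1) Let $g$ be a majority function of the given set $B$, and let $\nu$ be uniform on an $\eps$-good set $Y$. By symmetry suppose that $g=1$ on at most half of $Y$. Every $h$ with majority value $1$ on $Y$ has $\delta_\nu(h,g)>\frac12-\eps$. The average of $\delta_\nu(h,g)$ over $B$ is less than $\eps(\frac12-\eps)$, so there are fewer than $\eps|B|$ such $h$.

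(2) Let the sets be $B,B'$, with majority functions $g,g'$. Choose $b\in B$ and $b'\in B'$ uniformly and independently. The adjacency bit of $(b,b')$ differs from each of $g(b')$ and $g'(b)$ with probability less than $\eps$. So these two independent bits differ with probability less than $2\eps$. That probability is at least $\min(\theta,1-\theta)$, where $\theta=\Ex g(b')$, and the density is within $\eps$ of $\theta$.
\end{proof}

We now come to the observation on which the paper rests.

\begin{lemma}[Chains]\label{l:chain}
Suppose $d^*$ is finite. Let $\nu$ be a finitely supported distribution on $X$, let $\eta>0$, and let $h_0,\dots,h_n\in\mch$ satisfy $\delta_\nu(h_{t-1},h_t)\le\eta$ for $1\le t\le n$. Then
\[ \delta_\nu(h_0,h_n)\le 2^{d^*+2}\eta. \]
\end{lemma}

\begin{proof}
For $b\in\{0,1\}$ let $D_b=\{x:h_0(x)=b\ne h_n(x)\}$. We show by induction on $j$ that if $Y\subseteq D_b$ and $\nu(Y)>(2^j-1)\eta$, then there is a tree of height $j$, labeled by hypotheses, each of whose branches is realized by a point of $Y$. For $j=0$ this says that $Y$ is nonempty.

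For $j\ge1$ put $Y_t=\{x\in Y:h_t(x)\ne b\}$, so that $Y_0=\emptyset$ and $Y_n=Y$. Take the first $t$ with $\nu(Y_t)>(2^{j-1}-1)\eta$. Then $\nu(Y_t)\le\nu(Y_{t-1})+\eta\le2^{j-1}\eta$, and hence also $\nu(Y\setminus Y_t)>(2^{j-1}-1)\eta$. Put $h_t$ at the root and apply the inductive hypothesis to $Y_t$ and to $Y\setminus Y_t$.

There is no such tree for $j=d^*+1$. So $\nu(D_b)\le2^{d^*+1}\eta$ for both values of $b$.
\end{proof}

\begin{definition}
Given $B\subseteq\mch$, $\nu$ and $\eta$, join two elements of $B$ when their $\delta_\nu$-distance is at most $\eta$. The connected components of this graph are the \emph{$\eta$-components} of $B$.
\end{definition}

Elements of different $\eta$-components are more than $\eta$ apart. By Lemma \ref{l:chain}, each component has diameter at most $2^{d^*+2}\eta$. In metric geometry this property is called uniform disconnectedness, and its equivalence with ultrametric approximation is standard \cite{DS}.

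\begin{theorem}\label{t:ultra}
The following are equivalent for a pair $(X,\mch)$, finite or infinite.
\begin{enumerate}
\item $(X,\mch)$ is Littlestone.
\item There is $K$ such that, for every finitely supported distribution $\nu$ on $X$, some ultrametric $u$ on $\mch$ satisfies $u\le\delta_\nu\le Ku$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (1). Let $u(h,h')$ be the infimum of those $\eta$ for which $h,h'$ lie in the same $\eta$-component of $\mch$. This is an ultrametric and $u\le\delta_\nu$. Fact \ref{f:hodges} and Lemma \ref{l:chain} give the other inequality.

Assume (2), and consider a half-graph of length $n\ge2$. Let $\nu$ be uniform on $x_2,\dots,x_n$. Consecutive hypotheses are at distance $1/(n-1)$, so $u(h_1,h_n)\le1/(n-1)$. Since $\delta_\nu(h_1,h_n)=1$, we get $n\le K+1$. Now apply Fact \ref{f:hodges}.
\end{proof}

\section{Counting via rank}\label{s:rank}

The aim of this section is to bound the number of sets which can arise from repeatedly passing to components, when the distribution is allowed to change at each step.

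\begin{definition}[Shelah]
Two subsets of $\mch$ are \emph{separated} if there is a point at which all hypotheses in one take the value $0$ and all hypotheses in the other take the value $1$. For $N\ge2$, define the rank $\rho_N$ on subsets of $\mch$ as follows. We set $\rho_N(\emptyset)=-1$, and $\rho_N(V)\ge0$ if $V\neq\emptyset$. We set $\rho_N(V)\ge r+1$ if $V$ has $N$ pairwise separated subsets, each of rank at least $r$.
\end{definition}

The rank is monotone under inclusion, and $\rho_2(\mch)=d$. For $W\subseteq\mch$, $g:X\to\{0,1\}$ and $x\in X$, write
\[ W[g,x]=\{h\in W:h(x)\ne g(x)\}. \]
The next claim is the usual decomposition into sets of multiplicity one. Each piece has a majority opinion in the sense of dimension.

\begin{claim}\label{c:split}
Let $V\neq\emptyset$ and $\rho_N(V)\le r$. Then $V$ can be partitioned into at most $N-1$ sets $W$, each with a function $g$ such that $\rho_N(W[g,x])\le r-1$ for all $x\in X$.
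\end{claim}

\begin{proof}
Start with the single piece $V$. As long as some point divides some piece into two sets of rank $r$, replace that piece by these two sets. After the first step all pieces have rank $r$ and are pairwise separated, so there are never $N$ of them. When the process stops, for each piece and each point $x$, one of the two sides has rank less than $r$. Let $g(x)$ be the value on the other side.
\end{proof}

\begin{definition}
A \emph{separated tree} is a finite rooted tree whose nodes are nonempty subsets of $\mch$, with the following properties. The children of each internal node $B$ partition $B$. Moreover $B$ carries a finitely supported distribution $\nu_B$ on $X$ and a number $\eta_B>0$, such that elements of different children of $B$ are at $\delta_{\nu_B}$-distance more than $\eta_B$.

The \emph{cost} of a leaf is the sum of $1/\eta_B$ over its proper ancestors $B$.
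\end{definition}

\begin{lemma}[Packing]\label{l:pack}
Suppose $\rho_N(\mch)\le r$ and $L\ge0$. In any separated tree, the number of leaves of cost at most $L$ is at most $(N-1)^{r+1}(1+2L)^r$.
\end{lemma}

\begin{proof}
Let $R$ contain one hypothesis from each leaf of cost at most $L$. Let $Q_i$ be the largest size of a subset of $R$ of rank at most $i$, so that $Q_{-1}=0$. We show that for $i\ge0$,
\begin{equation}\label{eq:rec}
Q_i\le(N-1)(1+2LQ_{i-1}).
\end{equation}
The lemma then follows by induction, as $|R|=Q_r$. By Claim \ref{c:split}, it is enough to prove $|W|\le1+2LQ_{i-1}$ whenever $W\subseteq R$ is nonempty and $g$ is a function for which every $W[g,x]$ has rank at most $i-1$.

At an internal node $B$, call $h\in W\cap B$ \emph{near} if $\delta_{\nu_B}(h,g)\le\eta_B/2$, and \emph{far} otherwise. By the triangle inequality, all near elements lie in one child of $B$. The number of far elements is at most
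\[ \frac2{\eta_B}\sum_{h\in W}\delta_{\nu_B}(h,g)=\frac2{\eta_B}\Ex_{x\sim\nu_B}\bigl|W[g,x]\bigr|\le\frac{2Q_{i-1}}{\eta_B}. \]

Walk down from the root, always moving to the child which contains the near elements. Stop at a leaf, or at an internal node with no near elements. The last node meets $W$, so the sum of $1/\eta_B$ over the internal nodes visited is at most $L$. Each element of $W$ is either far at one of these nodes or lies in a leaf where the walk ends. A leaf contains at most one element of $W$. This proves \eqref{eq:rec}.
\end{proof}

To express the bounds in terms of $k$, we compare rank with half-graphs. A reader interested only in Littlestone dimension may skip the next lemma.

\begin{lemma}\label{l:rank}
For every $k\geq 1$ there is $N$ such that every $k$-stable pair has $\rho_N(\mch)\le k-1$.
\end{lemma}

\begin{proof}
Suppose not. Unwinding the definition of rank and applying the compactness theorem, we obtain a countable $k$-stable pair with hypotheses $h_\tau$, $\tau\in\mathbb{N}^k$, such that for each sequence $\sigma$ of length less than $k$, the sets
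\[ \{h_\tau:\tau\text{ extends }\sigma^\frown i\},\qquad i\in\mathbb{N}, \]
are pairwise separated. Let $F_\sigma$ be the closure of $\{h_\tau:\tau\text{ extends }\sigma\}$ in the compact metrizable space $\{0,1\}^X$, and let $F=F_\emptyset$. For fixed $\sigma$, the sets $F_{\sigma^\frown i}$ are pairwise disjoint. A half-graph involves finitely many points, so $(X,F)$ is $k$-stable.

An \emph{$r$-ladder} consists of $q_0,\dots,q_r\in F$ and $x_1,\dots,x_r\in X$ with $q_j(x_i)=1$ if and only if $i\le j$. Call $p\in F$ \emph{$r$-rich} if each neighborhood of $p$ contains all the functions of some $r$-ladder. Every element of $F$ is $0$-rich. We shall prove:
\begin{quote}
$(\ast)$ A limit $p$ of $r$-rich elements different from $p$ is $(r+1)$-rich.
\end{quote}
Given $(\ast)$, downward induction on the length of $\sigma$ shows that $F_\sigma$ has a $(k-|\sigma|)$-rich element: choose a rich element in each $F_{\sigma^\frown i}$ and take a limit point. So there is a $k$-ladder, which contradicts $k$-stability.

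To prove $(\ast)$, fix a finite set $X_0\subseteq X$. At stage $n=1,2,\dots$, choose an $r$-rich $p_n\ne p$ which agrees with $p$ on $X_0$ and on all points chosen at earlier stages. Choose $z^n$ with $p_n(z^n)\ne p(z^n)$. Then choose an $r$-ladder $q^n_0,\dots,q^n_r,x^n_1,\dots,x^n_r$ whose functions agree with $p_n$ on $X_0$, on the points of earlier stages, and on $z^n$. The points of stage $n$ are $z^n$ and the $x^n_i$.

By the pigeonhole principle and Ramsey's theorem, we may pass to a subsequence in which the values $p(x^n_i)$ and $p(z^n)$ do not depend on $n$, and the values $q^m_j(x^n_i)$ and $q^m_j(z^n)$ are the same for all $m<n$. For $m>n$, the functions of stage $m$ agree with $p$ on the points of stage $n$, by construction. The same holds for $m<n$. Otherwise there would be functions $q^m$, points $x^n$ and a bit $b$ with $q^m(x^n)=b$ for $m>n$ and $q^m(x^n)=1-b$ for $m<n$, and these contain half-graphs of every length. (This is the familiar symmetry argument of stability theory.) Renumber the subsequence from $1$.

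Let $i_1<\dots<i_a$ be the indices $i$ with $p(x^n_i)=1$, and let $j_1<\dots<j_c$ be the others, so that $a+c=r$. Put $z=z^1$ if $p(z^n)=1$, and $z=z^2$ otherwise. In both cases the functions of stage $1$ are $0$ at $z$ and the functions of stage $2$ are $1$ at $z$. Also, the functions of stage $1$ are $0$ on each $x^2_{j_l}$, and those of stage $2$ are $1$ on each $x^1_{i_l}$. Therefore
\[ q^1_0,\,q^1_{i_1},\dots,q^1_{i_a},\ q^2_0,\,q^2_{j_1},\dots,q^2_{j_c}
\qquad\text{and}\qquad
x^1_{i_1},\dots,x^1_{i_a},\ z,\ x^2_{j_1},\dots,x^2_{j_c} \]
form an $(r+1)$-ladder. Its functions agree with $p$ on $X_0$, as required.
\end{proof}

\begin{conv}\label{conv:const}
From now on fix $k\ge2$ and put $r=k-1$. By Fact \ref{f:hodges} and Lemma \ref{l:rank}, we may fix integers $K$ and $N$, depending only on $k$, such that every $k$-stable pair satisfies
\begin{equation}\label{eq:const}
2^{d^*+2}\le K\qquad\text{and}\qquad\rho_N(\mch)\le r.
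\end{equation}
Our value of $N$ comes from compactness and is not explicit. However, the upper bounds below use stability only through \eqref{eq:const}. For a pair of Littlestone dimension $d\ge1$ one may take $N=2$ and $r=d$ instead. The upper bounds then hold with $d$ in place of $k-1$, and with effective constants depending on $d$ and $d^*$.
\end{conv}

\section{Canonical partitions via components}\label{s:main}

\begin{theorem}\label{t:main}
For every $k\ge2$ there is $C=C(k)$ with the following property. For each $0<\eps<\frac12$, one can assign to every finite $k$-stable pair $(X,\mch)$ a partition $\mcp_\eps(X,\mch)$ of $\mch$ into $\eps$-good sets, so that:
\begin{enumerate}
\item Every isomorphism between two pairs carries the partition of the first to the partition of the second. In particular, automorphisms permute the parts.
\item For a suitable threshold, the parts of size below the threshold together contain at most $\eps|\mch|$ elements, and the number of remaining parts is at most
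\[ C\,\eps^{-(k-1)}\log^{2k-2}(1/\eps). \]
\item If the automorphism group is transitive on $\mch$, then all parts have the same size, and there are at most $C\eps^{-(k-1)}$ of them.
\end{enumerate}
\end{theorem}

We first describe a single step of the construction. Suppose that $B\subseteq\mch$ is nonempty and not $\eps$-good, and write $\beta=\beta(B)\ge\eps$. Let $\nu_B$ be the uniform distribution on the set of \emph{all} points which attain the maximum in the definition of $\beta(B)$. Put
\[ \lambda=\lceil\log_2(2/\eps)\rceil,\qquad \eta_j=\frac{2^j\beta}{2K}\quad(0\le j<\lambda). \]
Let $p_j$ be the probability that two independent uniform elements of $B$ lie in different $\eta_j$-components of $B$ with respect to $\nu_B$.

\begin{claim}\label{c:scale}
There is $j<\lambda$ with $2^jp_j\ge1/\lambda$.
\end{claim}

\begin{proof}
Let $\Delta$ be the $\delta_{\nu_B}$-distance between the two random elements. By the choice of $\nu_B$,
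\begin{equation}\label{eq:mean}
\Ex\Delta=2\beta(1-\beta)\ge\beta.
\end{equation}
By Lemma \ref{l:chain}, each $\eta_j$-component has diameter at most $2^j\beta/2$, so $\Pr[\Delta>2^j\beta/2]\le p_j$. Since $\Delta\le1\le2^\lambda\beta/2$,
\[ \beta\le\int_0^\infty\Pr[\Delta>u]\,du\le\frac\beta2+\sum_{j<\lambda}\frac{2^j\beta}{2}\,p_j. \]
Thus $\sum_{j<\lambda}2^jp_j\ge1$.
\end{proof}

\begin{definition}\label{d:tree}
The \emph{canonical tree} has root $\mch$. A node which is $\eps$-good is a leaf. At any other node $B$, take the least $j$ satisfying Claim \ref{c:scale}, put $\eta_B=\eta_j$, and let the children of $B$ be its $\eta_B$-components. Let $\mcp_\eps(X,\mch)$ be the set of leaves.
\end{definition}

\begin{proof}[Proof of Theorem \ref{t:main}]
The chosen $j$ has $p_j>0$, so every internal node has at least two children. Hence the canonical tree is a finite separated tree, and its leaves partition $\mch$ into $\eps$-good sets. Every step is determined by $\eps$, $K$ and the adjacency relation, so isomorphisms preserve the whole tree together with its labels. This proves (1).

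\smallskip
\emph{Proof of (2).} Let $B'$ be a child of $B$, and let $j$ be the index chosen at $B$. Then $(|B'|/|B|)^2\le1-p_j\le e^{-p_j}$, and so
\[ \frac1{\eta_B}=\frac{2K}{2^j\beta(B)}\le\frac{2K\lambda p_j}{\eps}\le\frac{4K\lambda}{\eps}\ln\frac{|B|}{|B'|}. \]
These logarithms telescope along a branch. Thus a leaf of size at least $e^{-s}|\mch|$ has cost at most $4K\lambda s/\eps$. By Lemma \ref{l:pack}, for $s\ge1$ there are at most $Zs^r$ such leaves, where
\[ Z=(N-1)^{r+1}(9K\lambda/\eps)^r. \]
Group the smaller leaves according to the integer $i\ge0$ for which their size lies in $[e^{-s-i-1}|\mch|,e^{-s-i}|\mch|)$. The fraction of $\mch$ which they cover is at most
\[ \sum_{i\ge0}Z(s+i+1)^re^{-s-i}\le c_rZe^{-s/2}, \]
where $c_r\ge1$ depends only on $r$. Take $s=2\ln(c_rZ/\eps)$, which makes this fraction at most $\eps$. Both $s$ and $\lambda$ are $O_k(\log(1/\eps))$, so $Zs^r$ satisfies the stated bound.

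\smallskip
\emph{Proof of (3).} Nodes of a given depth are disjoint, and automorphisms permute them. By transitivity they cover $\mch$ and form a single orbit. So all leaves have the same depth $t$ and the same size. Moreover, all nodes of depth $i<t$ have the same number $m_i\ge2$ of children and the same value $\beta_i$ of $\beta$. We must bound $M=\prod_{i<t}m_i$.

Fix a node $B$ of depth $i<t$. Its stabilizer acts transitively on it, so its $\eta_0$-components have equal size. They have diameter at most $\beta_i/2$, so by \eqref{eq:mean} there are at least two of them. Thus $p_0\ge\frac12\ge1/\lambda$, the construction chooses $j=0$, and $\eta_B=\beta_i/(2K)$.

Next we show that
\begin{equation}\label{eq:branch}
\beta_i\ge\frac1{2m_i}.
\end{equation}
For each child $B'$ of $B$ choose a majority function $g_{B'}$. Since $\min(u,1-u)\le2u(1-u)$ on $[0,1]$, the average $\delta_{\nu_B}$-distance from an element of $B'$ to $g_{B'}$ is at most the average distance between two elements of $B'$. It is therefore at most $\beta_i/2$. On the other hand, any single function has average distance at least $\beta_i$ from the elements of $B$. So two of the functions $g_{B'}$ differ at some point. At that point each value is taken by at least half of some child, which gives \eqref{eq:branch}.

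Put $E=1/\eps>2$. By \eqref{eq:branch} and $\beta_i\ge\eps$,
\[ \frac1{\eta_B}\le4K\min(m_i,E)\le8KE\,\frac{\ln m_i}{\ln E}. \]
The last inequality uses $m/\ln m\le2E/\ln E$ for $2\le m\le E$. Hence every leaf has cost at most $8KEy$, where $y=\ln M/\ln E$. If $y\le r$ we are done. Otherwise Lemma \ref{l:pack} gives
\begin{equation}\label{eq:boot}
M=E^y\le(N-1)^{r+1}(17Ky)^rE^r.
\end{equation}
In particular $2^{y-r}\le(N-1)^{r+1}(17Ky)^r$, which bounds $y$ in terms of $k$. Substituting this bound into the right side of \eqref{eq:boot} gives $M=O_k(E^r)$.
\end{proof}

By Claim \ref{c:good}, for every $\eps<\frac12$ the canonical partition with parameter $\eps(\frac12-\eps)$ consists of $\eps$-excellent sets. For vertex-transitive graphs, the theorem and the claim give an equipartition into blocks of imprimitivity with no irregular pairs.

\begin{corollary}\label{c:transitive}
Let $\Gamma$ be a vertex-transitive $k$-stable graph with $n$ vertices and degree $D$.
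\begin{enumerate}
\item For each $0<\eps<\frac12$, $\Gamma$ has an automorphism-invariant partition into $O_k(\eps^{-(k-1)})$ equal parts, in which every pair of parts has density less than $3\eps$ or greater than $1-3\eps$.
\item If the automorphism group is primitive, then
\[ \min(D,n-D)=O_k\bigl(n^{1-1/(k-1)}\bigr). \]
\end{enumerate}
\end{corollary}

\begin{proof}
Only (2) needs comment. We may assume that $\eps=\min(D,n-D)/(2n)$ is positive. The whole vertex set is not $\eps$-good, so by primitivity $\mcp_\eps$ consists of singletons. Hence $n\le C\eps^{-(k-1)}$.
\end{proof}

Example \ref{e:wreath} below shows that the exponent $k-1$ in Theorem \ref{t:main} is optimal. The following example concerns the other features of part (2).

\begin{expl}\label{e:log}
Let $\eps\le\frac13$ and $m=\lfloor2/(3\eps)\rfloor\ge2$. Let $\mch$ be a disjoint union of classes, with $m$ classes of each of the sizes $3,3^2,\dots,3^n$. Let $X$ be the set of classes, and let adjacency be membership. This pair is $2$-stable.

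Consider any automorphism-invariant partition into $\eps$-good sets, and suppose that a part meets two classes. An automorphism which fixes an element of the part preserves the part. Permuting inside one class shows that the part is a union of classes. Exchanging classes of equal size then shows that, of each size, it contains all $m$ classes or none. Its largest class therefore makes up a fraction between $2/(3m)\ge\eps$ and $\frac12$ of it, contradicting goodness.

So every part lies inside one class. The total number of parts is thus unbounded as $n$ grows, and for large $n$ one needs $\Omega(\eps^{-1}\log(1/\eps))$ parts to cover all but an $\eps$-fraction of $\mch$.
\end{expl}

\section{Stable subsets of groups}\label{s:groups}

\begin{conv}
To a subset $A$ of a finite group $G$ we associate the pair with $X=\mch=G$ in which $h(x)=1$ if and only if $xh\in A$. We call $A$ \emph{$k$-stable} if this pair is $k$-stable. For each $a\in G$, the maps $x\mapsto xa^{-1}$ and $h\mapsto ah$ form an automorphism of the pair.
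\end{conv}

\begin{theorem}\label{t:groups}
Let $k\ge2$, let $A$ be a $k$-stable subset of a finite group $G$, and let $0<\eps<\frac12$.
\begin{enumerate}
\item There is a subgroup $H$ of index $O_k(\eps^{-(k-1)})$ such that for every $x\in G$,
\[ |xH\cap A|<\eps|H|\qquad\text{or}\qquad|xH\setminus A|<\eps|H|. \]
It can be chosen invariant under every automorphism of $G$ which preserves $A$. The exponent $k-1$ cannot be lowered.
\item There are a subgroup $H$ of index $O_k\bigl(\eps^{-(2^{k-1}-1)}\bigr)$ and a union $Y$ of left cosets of $H$ such that
\[ |A\sd Y|\le\eps|H|. \]
For $k\ge7$, the exponent cannot be lowered below $2^{\lfloor(k-5)/2\rfloor}-1$, even for vector spaces over $\mathbb{F}_2$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of the upper bounds]
(1) By Theorem \ref{t:main}, the canonical partition of $\mch=G$ has $O_k(\eps^{-(k-1)})$ parts and is invariant under left translation. So the part $H$ containing the identity is a subgroup, and the other parts are its left cosets. The displayed alternative says exactly that $H$ is $\eps$-good. An automorphism of $G$ preserving $A$ acts on the pair and fixes the identity, so it preserves $H$.

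\smallskip
(2) Let $\mu$ be the uniform distribution on $G$. The metric $\delta_\mu$ on $\mch=G$ is left-invariant. Hence for each $\eta>0$ the $\eta$-components are the left cosets of a subgroup $H_\eta$. By Lemma \ref{l:chain},
\begin{equation}\label{eq:period}
|Ah\sd A|\le K\eta|G|\qquad\text{for all }h\in H_\eta.
\end{equation}
Let $Y$ be the union of those left cosets of $H_\eta$ in which $A$ has density at least $\frac12$. A coset in which $A$ has density $u$ contributes $\min(u,1-u)|H_\eta|$ to $|A\sd Y|$. It contributes $2u(1-u)|H_\eta|$ to the average of the left side of \eqref{eq:period}. So $|A\sd Y|\le K\eta|G|$. It therefore suffices to find $\eta$ for which $H_\eta$ has suitably small index and
\begin{equation}\label{eq:goal}
K\eta\le\eps\,\mu(H_\eta).
\end{equation}

We construct nonempty sets $W_i\subseteq\mch$ and functions $g_i$ such that $\rho_N(W_i[g_i,x])\le r-i-1$ for all $x$. Write $\alpha_i=\mu(W_i)$. Claim \ref{c:split} provides $W_0$ and $g_0$ with $\alpha_0\ge1/N$.

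Given $W_i$ and $g_i$, put $\eta=\eps\alpha_i/(2K)$. If $\mu(H_\eta)\ge\alpha_i/2$, then \eqref{eq:goal} holds and we stop. Suppose not. The hypotheses within distance $\eta/2$ of $g_i$ lie in a single coset of $H_\eta$, so at least half of $W_i$ is farther than this from $g_i$. Averaging over points, we find $x$ with
\[ \mu(W_i[g_i,x])\ge\frac{\alpha_i\eta}4=\frac{\eps\alpha_i^2}{8K}. \]
Apply Claim \ref{c:split} to this set and keep the largest piece. This gives $W_{i+1}$ and $g_{i+1}$ with $\alpha_{i+1}\ge c\alpha_i^2$, where $c=\eps/(8KN)$.

For $i=r$ all the sets $W_i[g_i,x]$ are empty, so we stop at some $i\le r$. By induction $\alpha_i\ge c^{2^i-1}N^{-2^i}$. The index of the subgroup obtained is at most
\[ 2/\alpha_i\le2N^{2^r}(8KN/\eps)^{2^r-1}.\qedhere \]
\end{proof}

The next two examples give the lower bounds and complete the proof.

\begin{expl}\label{e:wreath}
Let $t=k-1$, $\eps<1/(2t)$ and $q=\lfloor1/\eps\rfloor$. Let $G$ consist of all $(u,s)$, where $s\in\mathbb{Z}_t$ and $u=(u_i)_{i\in\mathbb{Z}_t}$ has entries in $\mathbb{Z}_q$, with multiplication
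\[ (u,s)(v,s')=\bigl((u_i+v_{i+s})_{i\in\mathbb{Z}_t},\ s+s'\bigr). \]
Put $A=\{(u,s):u_0=0\}$. The hypothesis $(v,s')$ takes the value $1$ at the point $(u,s)$ exactly when $v_s=-u_0$.

In a half-graph of length $k$, all $k$ points are adjacent to $h_k$. Two of them would have the same $s$, hence the same $u_0$, and hence the same neighbors. This is impossible, so $A$ is $k$-stable.

Now let $B\subseteq G$ be any $\eps$-good set of hypotheses. In each coordinate of $v$, some value has frequency at least $1/q\ge\eps$ in $B$, and therefore frequency greater than $1-\eps$. So at least half of the elements of $B$ have the same $v$, and $|B|\le2t$. Since $|G|=tq^t$, every $\eps$-good set has density at most $2q^{-(k-1)}$. Letting $\eps\to0$ shows that the exponent is optimal in Theorem \ref{t:groups}(1), and in Theorem \ref{t:main}(2) and (3).
\end{expl}

\begin{expl}\label{e:strong}
Let $t=\lfloor(k-5)/2\rfloor\ge1$. For small $\eps$, choose a power of two $q\ge2$ with
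\[ 2^{-t-3}/\eps\le q<2^{-t-2}/\eps. \]
Let $V_1,\dots,V_t$ be vector spaces over $\mathbb{F}_2$ with $|V_l|=q^{2^{l-1}}$. Put
\[ G=\mathbb{F}_2^t\times V_1\times\dots\times V_t,\qquad
A=\{(e_l,v_1,\dots,v_t):1\le l\le t,\ v_l=0\}, \]
where $e_1,\dots,e_t$ is the standard basis. Call the $\mathbb{F}_2^t$-coordinate of an element its \emph{tag}.

\emph{The set $A$ is $k$-stable.} Consider a half-graph of length $n$, and let $a_i,b_i$ be the tags of $x_i,h_i$. For $i\le j$, the tags $a_i$ and $b_j$ are neighbors in the $t$-dimensional cube.

The pairs $(a_i,b_i)$ are distinct. For suppose that $i<j$ give the same pair, with sum $e_l$. The three edges among $x_i,x_j,h_i,h_j$ force these four elements to have the same $V_l$-coordinate. Then $x_j+h_i\in A$, a contradiction.

It follows that at most $2t$ indices satisfy $a_i=a_1$ or $b_i=b_n$. Let $J$ be the set of the other indices. For $i\in J$, the tag $b_i$ is a common neighbor of the distinct tags $a_1$ and $a_{\min J}$. Likewise $a_i$ is a common neighbor of the distinct tags $b_n$ and $b_{\max J}$. Two vertices of the cube have at most two common neighbors, so $|J|\le4$. Thus $n\le2t+4<k$.

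\emph{Only the zero subgroup works.} Suppose $|A\sd Y|\le\eps|H|$, where $Y$ is a union of cosets of $H$. Then
\begin{equation}\label{eq:shift}
|A\sd(A+h)|\le2\eps|H|\qquad\text{for all }h\in H.
\end{equation}
Let $S=2^{-t}|G|$ be the number of elements with a given tag. Among elements with tag $e_1$, the set $A$ has density $1/q$. If $h$ has nonzero tag, then $A+h$ has density at most $1/q^2$ there, and so $|A\sd(A+h)|\ge S/(2q)>2\eps|G|$. Hence all elements of $H$ have tag zero.

Suppose inductively that the coordinates in $V_1,\dots,V_{l-1}$ vanish on $H$. Then
\[ |H|\le\frac{S}{|V_1|\cdots|V_{l-1}|}=\frac{qS}{|V_l|}. \]
If some $h\in H$ had a nonzero $V_l$-coordinate, then by considering elements with tag $e_l$ we would get
\[ |A\sd(A+h)|\ge\frac{2S}{|V_l|}\ge\frac{2|H|}{q}>2\eps|H|, \]
contrary to \eqref{eq:shift}. So $H=\{0\}$, and its index is at least $q^{2^t-1}=\Omega_k\bigl(\eps^{-(2^t-1)}\bigr)$.
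\end{expl}

\begin{disc}
The difference between the two exponents can be seen in the proofs. In both, the rank drops at most $k-1$ times. In part (1), the distribution is concentrated on the points which split the current coset, and each drop costs a factor of order $1/\eps$. In part (2), the permitted error shrinks with the subgroup, and each drop may square the index. Example \ref{e:strong} shows that this repeated squaring does occur.
\end{disc}

\section{Some open problems}

\begin{enumerate}
\item What is the right power of $\log(1/\eps)$ in Theorem \ref{t:main}(2)? For $k=2$, Example \ref{e:log} needs the first power, while the general argument gives the second.

\item How should the constants depend on $k$? In particular, is there a bound in Theorem \ref{t:groups}(1) of the form $(C/\eps)^{k-1}$, with $C$ polynomial in $k$?

\item The best exponent in Theorem \ref{t:groups}(2) lies between constant multiples of $2^{k/2}$ and $2^k$. Determine its rate of growth, and whether it is the same for abelian and for general groups.

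\item For stable real-valued functions, a metric $\delta_\nu$ can contain continuous paths, so Theorem \ref{t:ultra} has no literal analogue. What canonical object, if any, underlies the regularity lemmas of \cite{CT}?
\end{enumerate}

\end{document}
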